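# Anytime coding on the AWGN channel without feedback: the bandwidth needed to match the semi-orthogonal code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahai's semi-orthogonal code gives every bit an error probability $O(e^{-dE})$ at every delay $d$, where $E$ is the orthogonal-coding exponent. It spends $2^k$ signal dimensions on the $k$-th time slot. This correspondence shows how far the error probability and the bandwidth can be lowered, for equiprobable bits, a hard energy limit in each slot, no feedback, and any rate below capacity. No single code lowers the error probability of its worst bit by a factor that tends to infinity with the delay. A code with $n_k$ dimensions in slot $k$ can match that error probability within a constant factor if and only if $\sum_k 1/n_k<\infty$. The weaker guarantee $O(e^{-dE})$ can be met when $n_k$ grows linearly with a large enough slope, and cannot be met when the slope is too small. Below one quarter of capacity, the threshold slope is exactly $(E_b/2N_0)^2$.

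## I. Introduction

Orthogonal signals attain the best block-coding exponent on the infinite-bandwidth AWGN channel [2], [3]. Sahai [1] gave a sequential version of pulse position modulation (PPM) that attains the same exponent with respect to delay, for all delays at once. Its bandwidth doubles with every arriving bit. Feedback is proposed in [1] as a way of softening this growth. This correspondence asks how much of the growth is needed in the first place.

### A. Model and review of the semi-orthogonal code

Independent fair bits $B_1,B_2,\dots$ arrive every $\tau=1/R$ seconds. Put $c=E_b/N_0$ and $r=\ln2$, so that $c/r=C_\infty/R$, where $C_\infty$ is the capacity. Assume $R<C_\infty$.

A *schedule* is a sequence of positive integers $n_k$, giving the number of real signal dimensions available in slot $k$. A code on this schedule is a sequence of maps $x_k:\{0,1\}^k\to\mathbb R^{n_k}$, and the receiver sees

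$$Y_k=x_k(B_1^k)+N_k,\qquad \|x_k\|^2\le 2c. \tag{1}$$

The $N_k$ are independent standard Gaussian vectors, and there is no feedback.

Let $\epsilon_i(d)$ be the least probability of error in estimating $B_i$ from $Y_1^{i+d-1}$, averaged over data and noise. Let $\epsilon(d)=\sup_i\epsilon_i(d)$, which is nonincreasing in $d$. With $\rho=\sqrt{c/r}-1$, the orthogonal-coding exponent per slot is

$$E=\rho^2r\quad(\rho\le1),\qquad\qquad E=c/2-r\quad(\rho\ge1). \tag{2}$$

The value $\rho=1$ corresponds to $R=C_\infty/4$. The code of [1] has $n_k=2^k$, one pulse position for each value of $B_1^k$. It is shown there that

$$\epsilon(d)\le K'e^{-dE}\quad\text{for some }K'\text{ and all }d, \tag{3}$$

and that the exponent is optimal at high rates.

### B. The price of bandwidth

Define

$$g(d)=d^{-\beta}e^{-dE},\qquad \beta=\begin{cases}\frac32(1+\rho)&\rho<1\\[2pt] \frac32&\rho=1\\[2pt] \frac12&\rho>1,\end{cases} \tag{4}$$

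$$\Lambda(d)=\sup_i\sum_{k=i}^{i+d-1}\frac1{n_k}. \tag{5}$$

Throughout, $C$ denotes a large constant that depends only on $c$ and may change between occurrences. Subscripted constants stay fixed.

Theorem 3.1 gives, on every schedule, a code with

$$\epsilon(d)\le C\,g(d)\,e^{C\Lambda(d)}\quad\text{for all }d.$$

Theorem 4.1 is the converse. If $K\ge2$ and a code has $\epsilon(a)\le Kg(a)$ for all $a\le2d$, then

$$\epsilon(d)\ge K^{-C}g(d)\,e^{\Lambda(d)/C}.$$

Thus $g$ is the exact order of the error probability of the semi-orthogonal code, and $\Lambda$ measures what a smaller schedule costs. Section V deduces the statements in the abstract and finds the exact threshold slope for $R<C_\infty/4$.

### C. Earlier work

For block codes, the cost of a large fixed bandwidth is studied in [7], [8], and polynomial prefactors in [9], [10]. The optimal block code for unlimited bandwidth has recently been identified [11]. For streaming, [4], [5], [6] treat exponents, [12] treats moderate deviations, and [13] gives a fine analysis of random linear codes on erasure channels. To my knowledge, none of this work determines how bandwidth must grow with time. Exponents cannot decide that question, since every schedule with $n_k\to\infty$ supports the exponent $E$ asymptotically.

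Several tools are borrowed.

- The genie-aided decoder and the treatment of the unknown prefix follow [1], [4], [5].
- The power $\frac32(1+\rho)$ in (4) comes from Bramson's correction [14] for branching random walks. The tail estimate in Section III-A extends [15, Prop. 2.1] to codes that reuse pulse positions. It uses the curved barrier of [16].
- The two-level barrier in Section IV-B is modeled on [17].
- Combining lists with pairwise errors goes back to [18], and the positivity arguments descend from the Plotkin and Welch bounds [19], [20].

## II. The hashed pulse position code

### A. Reusing sub-slots

Split slot $k$ into only $n_k$ sub-slots. Assign one of them to each node at depth $k$ of the binary tree, and put all the energy of the slot into the sub-slot assigned to $B_1^k$. Two streams that have diverged are now orthogonal except in the slots where their pulses *collide*.

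The following lemma provides one assignment that is good for all positions and delays. Write $\mathbb E^{(i)}$ for the average over a uniform pair of streams $(B,B')$ whose first difference is at position $i$.

**Lemma 2.1.** Let $1<q<2$. Draw the signals of all nodes independently, with a law that depends only on the depth. Suppose functions $\omega_k\ge0$ and numbers $\pi_k>0$ satisfy $\mathbb E\,\omega_k(X,X')^q\le\pi_k^q$ for independent depth-$k$ signals $X,X'$. Then some realization satisfies

$$\mathbb E^{(i)}\prod_{k=i}^T\omega_k\big(x_k(B),x_k(B')\big)\le A_q\prod_{k=i}^T\pi_k\qquad\text{for all }i\le T,$$

where $A_q$ depends only on $q$.

*Proof:* For a node $v$ at depth $i-1$, average $\prod_{k=i}^T(\omega_k/\pi_k)$ over the pairs that split just after $v$. Let $G_v$ be the supremum of this average over $T$. The corresponding average of $q$-th powers is a nonnegative supermartingale in $T$ started at 1. Jensen's inequality and the maximal inequality give $P(G_v>s)\le s^{-q}$.

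The $M=2^{i-1}$ variables $G_v$ are independent and have mean at most $q/(q-1)$. Truncate them at $sM$ and apply Chebyshev's inequality. Their average exceeds $s+q/(q-1)$ with probability $O_q(s^{-q}M^{1-q})$. For large $s$, the sum of these probabilities over $i$ is less than 1. $\square$

### B. Scores and random walks

Consider any code with $\|x_k\|^2=2c$ in every slot. Put $\lambda=1/(1+\rho)$. The *score* of a stream $b$ in slot $k$ is $\lambda\langle x_k(b),Y_k\rangle-2r$.

Let $\mathsf P_\alpha$, with expectation $\mathbb E_\alpha$, describe the attenuated channel $Y_k=\alpha x_k(B)+N_k$. Put $\eta=\alpha/\lambda-1$. Given $B$, the scores of $B$ are independent $\mathcal N(2r\eta,2r)$ variables. Let $S$ be their sum over a set of $a$ slots. On events determined by $B$ and the outputs in those slots,

$$\frac{d\mathsf P_\alpha}{d\mathsf P_\lambda}=e^{\eta S-\eta^2ra}. \tag{6}$$

The true channel has $\eta=\rho$, and pure noise has $\eta=-1$.

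Three facts are needed about a centered Gaussian walk $S_j$ with $S_0=0$ and step variance $2r$. Let $\chi(j)=\frac32\ln(1+j)$ and $y\ge0$. The ballot estimate [16, Eq. (3.4)] gives

$$P\big(S_j\le y+\chi(j)\text{ for }j\le t\big)\le C(1+y)(t+1)^{-1/2}. \tag{7}$$

For any unit interval $I$,

$$P\big(S_j\ge-y\text{ and }S_{t-j}\ge S_t-2\text{ for }j\le t/3;\ S_t\in I\big)\le C(1+y)(t+1)^{-3/2}. \tag{8}$$

To see this, apply (7) to the first and last thirds of the steps, and bound the Gaussian density of the sum of the middle steps.

Finally, start the walk at $y>0$ and kill it below zero. Its density at $y'>0$ after $t$ steps is at least

$$(4\pi rt)^{-1/2}e^{-(y-y')^2/4rt}\big(1-e^{-yy'/rt}\big). \tag{9}$$

This follows by embedding the walk in Brownian motion and using the reflection principle.

## III. Achievable error probability with delay

### A. Errors with a known prefix

Let $\tilde\epsilon_i(d)$ be the least error probability for $B_i$ when a genie also supplies $B_1^{i-1}$. Let $\nu$ be the number of collisions between $B$ and $B'$ in slots $i,\dots,i+d-1$.

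**Lemma 3.1.** There is an $A\ge1$, depending only on $c$, such that every assignment of sub-slots satisfies

$$\tilde\epsilon_i(d)\le C\,g(d)\,\mathbb E^{(i)}A^{\nu}. \tag{10}$$

*Proof for $\rho>1$:* Let $\Gamma=\frac14\sum_k\langle x_k(B),x_k(B')\rangle$, summed over the $d$ slots. Let $Q$ be the Gaussian tail, so that $Q(s)\le Ce^{-s^2/2}/\sqrt{1+s^2}$ for $s\ge0$. For any equal-energy code, the union bound gives

$$\tilde\epsilon_i(d)\le2^{d-1}\mathbb E^{(i)}Q\big(\sqrt{cd-2\Gamma}\big)\le C\,g(d)\,\mathbb E^{(i)}\big[e^{\Gamma}(1+\Gamma_+)^{1/2}\big]. \tag{11}$$

For PPM we have $\Gamma=c\nu/2$, which proves (10).

*Proof for $\rho\le1$:* Fix the prefix. For a node $t$ levels below it, let $S_t$ be the score accumulated since the prefix. For $b\in\{0,1\}$, let $Z_b$ be the sum of $e^{(1+\rho)S_d}$ over the depth-$d$ leaves whose $i$-th bit is $b$.

By (6), the output density given $B_i=b$, relative to pure noise, is $2e^{-dE}Z_b$. The error probability given the prefix is therefore

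$$e^{-dE}\,\mathbb E_0\min(Z_0,Z_1)=(1+\rho)e^{-dE}\int e^{(1+\rho)z}\,\mathsf P_0\big(\min(Z_0,Z_1)>e^{(1+\rho)z}\big)\,dz. \tag{12}$$

Put $y=z+\chi(d)$. The range $y<0$ contributes at most $Cd^{-3(1+\rho)/2}$ to the integral. For $y\ge0$, define along each path

$$\Delta_t=S_t-z-\chi(d-t),\qquad D_t=\max_{0\le j\le t}(\Delta_j-\Delta_t),\qquad w_t=e^{\Delta_t-\frac\rho2(|\Delta_t|+D_t)}.$$

Let $H_b$ be the sum of $w_t$ over all nodes at depths $1,\dots,d$ in subtree $b$. We claim that $Z_b>e^{(1+\rho)z}$ implies $H_b\ge1$. If some path has a positive $\Delta_t$, the first such node has $D_t=0$ and $w_t\ge1$. Otherwise every leaf has $D_d\le|\Delta_d|$, so $w_d\ge e^{(1+\rho)(S_d-z)}$. This proves the claim, and so the probability in (12) is at most $\mathbb E_0H_0H_1$.

Take one node from each subtree, with weights $w$ and $w'$. Under $\mathsf P_0$, their scores are identical in the colliding slots, say $j$ of them, and are otherwise independent. Since $\ln w$ is 2-Lipschitz in each score, setting the shared scores $\xi$ to zero changes each weight by a factor between $e^{-2\sum|\xi|}$ and $e^{2\sum|\xi|}$. The modified weights are independent of each other and of the shared scores. Hence

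$$\mathbb E_0ww'\le A^j\,\mathbb E_0w\,\mathbb E_0w',\qquad A=\frac{\mathbb E_0e^{4|\xi|}}{(\mathbb E_0e^{-2|\xi|})^2}.$$

Extending two paths cannot decrease their number of collisions. Summing over pairs of nodes and using (6) gives

$$\mathbb E_0H_0H_1\le\bar H(z)^2\,\mathbb E^{(i)}[A^\nu\mid\text{prefix}],\qquad \bar H(z)=e^{-z}\sum_{t=1}^d\frac{f_t(z)}{(d-t+1)^{3/2}}. \tag{13}$$

Here $f_t(z)$ is the mean of $e^{-\frac\rho2(|\Delta_t|+D_t)}$ for the centered walk. To bound it, set

$$D'=\max_{0\le j\le t/3}\big(S_{t-j}-S_t-\chi(j)\big),\qquad D''=\Big(\max_{0\le j\le t/3}S_j-y\Big)_+.$$

Subadditivity of $\chi$ gives $D_t\ge D'\ge0$. Also $\Delta_j\ge S_j-y$, so $|\Delta_t|+D_t\ge D''$. Thus $f_t\le\mathbb Ee^{-\rho(|\Delta_t|+D'+D'')/4}$.

The variables $D'$ and $D''$ depend on the last and first thirds of the steps respectively. By (7),

$$\mathbb Ee^{-\rho D'/4}\le Ct^{-1/2},\qquad \mathbb Ee^{-\rho D''/4}\le C(1+y)t^{-1/2}.$$

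Given those two thirds, the mean of $e^{-\rho|\Delta_t|/4}$ is at most $Ct^{-1/2}$, and its integral over $z$ is at most $8/\rho$. Dropping $D''$ for the last two bounds, we get on the range $y\ge0$

$$f_t\le C(1+y)t^{-3/2},\qquad f_t\le C/t,\qquad \int f_t\,dz\le Ct^{-1/2}. \tag{14}$$

If $\rho<1$, the first bound gives $\bar H\le C(1+y)e^{-y}$. Therefore

$$\int_{y\ge0}e^{(1+\rho)z}\bar H^2\,dz\le Cd^{-3(1+\rho)/2}\int_0^\infty(1+y)^2e^{-(1-\rho)y}dy\le Cd^{-\beta}.$$

If $\rho=1$, the other two bounds give $\|f_t\|_2\le Ct^{-3/4}$. Minkowski's inequality gives $\|e^z\bar H\|_2\le Cd^{-3/4}$, so the same integral is at most $Cd^{-3/2}$. Averaging over the prefix proves (10). $\square$

### B. Removing the genie

At time $i+d-1$, decode the bits in order, using earlier decisions in place of the genie. The first mistake is also a mistake of a genie-aided decoder. Hence

$$\epsilon_i(d)\le\sum_{t=0}^{i-1}\tilde\epsilon_{i-t}(d+t). \tag{15}$$

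Apply Lemma 2.1 with uniform sub-slots and $q=3/2$. Let $\omega_k$ equal $A$ at a collision and 1 otherwise, so that $\pi_k=e^{A^2/n_k}$ is admissible. By (10), the resulting code has $\tilde\epsilon_i(d)\le Cg(d)e^{C_1\Lambda(d)}$ for all $i$ and $d$.

Now $g(d+t)\le g(d)e^{-tE}$ and $\Lambda(d+t)\le(2+t/d)\Lambda(d)$. If $C_1\Lambda(d)\le dE/2$, then (15) is bounded by a geometric series with sum at most $Cg(d)e^{2C_1\Lambda(d)}$. Otherwise $Cg(d)e^{4C_1\Lambda(d)}\ge1$, which bounds any probability. This proves the following.

**Theorem 3.1.** On every schedule there is a deterministic PPM code with $\epsilon(d)\le Cg(d)e^{C\Lambda(d)}$ for all $d$. The semi-orthogonal code, for which $\nu=0$, has $\epsilon(d)\le Cg(d)$.

## IV. Lower bound on the error probability with delay

The argument has four steps.

1. Errors near the midpoints of different pairs of codewords can be added, provided both codewords are list-decodable at half amplitude.
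2. A code that is reliable at all short delays has this property often enough.
3. A Plotkin argument shows that such pairs cannot be much farther apart, on average, than orthogonal signals.
4. With few dimensions, their correlations must also fluctuate. This raises the error probability.

Adding one coordinate to each slot makes $\|x_k\|^2=2c$ exactly. This cannot increase $\epsilon$, and it reduces $\Lambda$ by at most a factor of two. So assume equal energies.

### A. Adding up pairwise errors

Fix a time $T$, and say that bit and slot number $T-a+1$ have *age* $a$. Write $x(b)$ for the whole codeword of $b\in\{0,1\}^T$.

Let $\mathcal A_a$ be the set of pairs $(b,y)$ on which the optimal genie-aided rule for the true channel errs on the bit of age $a$. Because there is no feedback, $\mathcal A_a$ depends on $y$ only through the last $a$ slots. Also $\mathsf P_1(\mathcal A_a)\le\epsilon(a)$.

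For an integer $m$ chosen below, put $\mathcal F_a=\bigcap_{m<j\le a}\mathcal A_j^c$. Given $y$ and $b_1^{T-a}$, membership in $\mathcal F_a$ determines the bits of ages $a,\dots,m+1$ one after another. So at most $2^m$ continuations $b$ have $(b,y)\in\mathcal F_a$.

Let $N$ be a standard Gaussian vector, and let $F_a(b)$ be the indicator of $(b,\tfrac12x(b)+N)\in\mathcal F_a$. Define

$$W_a(b,b')=\mathbb E_N\Big[F_a(b)F_a(b')\,e^{-|\langle N,x(b)-x(b')\rangle|/2}\Big],$$

$$\gamma_k=\tfrac14\langle x_k(b),x_k(b')\rangle,\qquad \Gamma_a=\sum_{k=T-a+1}^T\gamma_k.$$

The kernels $W_a$ take values in $[0,1]$ and decrease with $a$. They are positive semidefinite (PSD), because $e^{-|s-s'|/2}$ is a PSD kernel on $\mathbb R$.

Let $\mu_a$ be the law of two uniform strings that share their first $T-a$ bits and are otherwise independent. Let $J$ be the age of their oldest disagreement, with $J=0$ if they are equal. Under $\mu_a$, the event $J\le a-t$ has probability $2^{-t}$. Conditioned on this event, the law is $\mu_{a-t}$ and $\Gamma_a=\Gamma_{a-t}+ct/2$. Set

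$$U_a=\mathbb E_{\mu_a}W_a,\qquad V_a=\mathbb E_{\mu_a}\big[W_ae^{\Gamma_a};\,J=a\big].$$

**Lemma 4.1.** For $1\le a\le T$,

$$V_a\le2^{m+1}\,2^{-a}e^{ca/2}\,\epsilon(a). \tag{16}$$

*Proof:* For a pair with $J=a$, let $\mathcal R(b,b')$ be the set of $y$ for which both $(b,y-\frac12x(b'))$ and $(b',y-\frac12x(b))$ lie in $\mathcal F_a$. Each $b$ has $2^{a-1}$ partners $b'$. A given $y$ belongs to $\mathcal R(b,b')$ for at most $2^m$ of them.

At every $y$, the genie-aided rule is wrong for one of $b,b'$. Let $\varphi_b$ be the true output density given $b$. Symmetrizing in $b$ and $b'$ gives

$$\epsilon(a)\ge2^{a-1-m}\cdot\tfrac12\,\mathbb E_{\mu_a}\Big[\int_{\mathcal R(b,b')}\min(\varphi_b,\varphi_{b'})\ \Big|\ J=a\Big].$$

Substitute $y=\frac12(x(b)+x(b'))+N$. The integral becomes $e^{-\|x(b)-x(b')\|^2/8}W_a=e^{-ca/2+\Gamma_a}W_a$. Since $\mu_a(J=a)=\frac12$, this is (16). $\square$

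### B. Decoding at half amplitude

Put $u(a)=2^{-a}e^{ca/2}g(a)$. Thus $u(a)=a^{-\beta}$ for $\rho\ge1$, and $u(a)=a^{-\beta}2^{-(1-\rho)^2a/2}$ for $\rho<1$.

**Lemma 4.2.** For each $K\ge2$ there is a positive integer $m\le C\ln K$ with the following property. If $4m\le L\le T$ and $\epsilon(a)\le Kg(a)$ for all $a\le L$, then $U_L\ge K^{-C}u(L)$. For $\rho>1$, the hypothesis $\epsilon(a)\le Ke^{-aE}$ suffices.

*Proof:* Let $S_a$ now be the score of the true stream over the *last* $a$ slots.

Given $N$ and the common prefix, the two strings under $\mu_L$ are independent and identically distributed. If their half-amplitude scores $S_L$ fall in the same unit interval, the exponential in $W_L$ is at least $e^{-1/(2\lambda)}$. Split an interval $I$ of length $|I|\ge1$ into unit intervals. The Cauchy–Schwarz and Jensen inequalities give

$$U_L\ge\frac{\mathsf P_{1/2}(\mathcal F_L,\ S_L\in I)^2}{C|I|}. \tag{17}$$

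*The case $\rho>1$.* For $0<\delta<1$, Hölder's inequality gives

$$\mathsf P_{1/2}(\mathcal A_a)\le\mathsf P_1(\mathcal A_a)^\delta\exp\Big(\frac{\delta ca}{4(1-\delta)}\Big).$$

Since $E>c/4$, a small fixed $\delta$ makes this at most $Ke^{-a/C}$. Choose $m\le C\ln K$ so that the sum over $a>m$ is at most $1/4$. Some interval of length $C\sqrt L$ contains $S_L$ with probability at least $3/4$. Now (17) gives $U_L\ge L^{-1/2}/C$.

*Preparation for $\rho\le1$.* Under $\mathsf P_\lambda$, the sequence $S_a$ is the centered walk. Its steps after age $a$ are independent of $\mathcal A_a$ and $S_1,\dots,S_a$ jointly. By (6), the hypothesis gives $\mathbb E_\lambda[e^{\rho S_a};\mathcal A_a]\le Ka^{-\beta}$. Hence, for every level $s$,

$$\mathbb E_\lambda\big[1+S_a-s;\ \mathcal A_a,\ S_a\ge s\big]\le CKe^{-\rho s}a^{-\beta}. \tag{18}$$

Take $h=C_2\ln K\ge2$ and $m=\lceil4h/(r\rho)\rceil$. The Gaussian density gives

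$$p_0:=\mathsf P_\lambda\big(S_m\in[h+1,h+2]\big)\ge e^{-\rho h/2}/C.$$

By taking $C_2$ large, we can make $Ke^{-\rho h}/p_0$ smaller than any prescribed constant.

*The case $\rho=1$.* Here $\lambda=1/2$. Let $\mathcal G$ be the event that $S_m\in[h+1,h+2]$, that $S_a\ge h$ for $m\le a\le L$, and that $S_L-h\in[\sqrt L,2\sqrt L]$. By (9), $\mathsf P_\lambda(\mathcal G)\ge p_0L^{-1/2}/C$. By (7) and (18),

$$\sum_{m<a\le L}\mathsf P_\lambda(\mathcal G\cap\mathcal A_a)\le CKe^{-h}\sum_{a=1}^La^{-3/2}(L-a+1)^{-1/2}\le CKe^{-h}L^{-1/2}.$$

Thus $\mathsf P_{1/2}(\mathcal G\cap\mathcal F_L)\ge K^{-C}L^{-1/2}$, and (17) gives $U_L\ge K^{-C}L^{-3/2}$.

*The case $\rho<1$.* Put $h'=h-\frac32\ln L$. Let $\mathcal G$ be the event that

- $S_m\in[h+1,h+2]$, and $S_a\ge h$ for $m\le a\le L/2$;
- $S_a\ge h'$ for $L/2<a\le L$, and $S_L\in[h'+1,h'+2]$.

Apply (9) twice, passing through $S_{\lfloor L/2\rfloor}-h\in[\sqrt L,2\sqrt L]$. This gives $\mathsf P_\lambda(\mathcal G)\ge p_0L^{-3/2}/C$.

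To bound $\mathsf P_\lambda(\mathcal G\cap\mathcal A_a)$, apply (8) to the remaining $L-a$ steps.

- If $m<a\le L/4$, the first third of those steps ends by age $L/2$. So (18) can be used with $s=h$, giving the bound $CKe^{-\rho h}a^{-\beta}L^{-3/2}$.
- If $a>L/4$, use $s=h'$. The bound is $CKe^{-\rho h}L^{-3/2}(L-a+1)^{-3/2}$.

These sum to at most $CKe^{-\rho h}L^{-3/2}$. Hence $\mathsf P_\lambda(\mathcal G\cap\mathcal F_L)\ge K^{-C}L^{-3/2}$.

Now change measure by (6), with $\eta=(\rho-1)/2$. Since $\mathcal G$ fixes $S_L$ to within one unit,

$$\mathsf P_{1/2}(\mathcal G\cap\mathcal F_L)\ge K^{-C}L^{-3(1+\eta)/2}\,2^{-\eta^2L}=K^{-C}\sqrt{u(L)}.$$

Apply (17) with $|I|=1$. $\square$

### C. A Plotkin bound on the tree

Two elementary facts are used below. Pointwise products of PSD kernels are PSD, by Schur's theorem. A PSD kernel has nonnegative mean under $\mu_a$, because the two strings are conditionally independent and identically distributed.

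**Lemma 4.3.** For any equal-energy code of length $T$, let $W_0\ge W_1\ge\dots\ge W_T\ge0$ be arbitrary PSD kernels on $\{0,1\}^T$, ordered pointwise. Put $h_0=2c+1$ and

$$U_a=\mathbb E_{\mu_a}W_a,\qquad V_a^+=\mathbb E_{\mu_a}\big[W_a(\Gamma_a+h_0)_+;\,J=a\big].$$

Then, for $L\le T$,

$$\sum_{t=0}^L(2/3)^tU_{L-t}\le4\sum_{t=0}^L(2/3)^tV^+_{L-t}. \tag{19}$$

*Proof:* The kernel $W_a\Gamma_a$ is PSD, so its mean under $\mu_a$ is nonnegative. Also

$$\Gamma_a\le(\Gamma_J+h_0)_+-h_0+\frac c2\sum_{t\ge1}\mathbf 1\{J\le a-t\}.$$

Multiply by $W_a$, take the mean, and use $W_a\le W_{a-t}$. This gives

$$h_0U_a\le\sum_{t=0}^a2^{-t}\Big(V^+_{a-t}+\frac c2U_{a-t}\Big).$$

Multiply by $(2/3)^{L-a}$ and sum over $a\le L$. Let $\bar U$ and $\bar V$ be the two sums in (19). Since $\sum_t(3/4)^t=4$, we obtain $h_0\bar U\le4\bar V+2c\bar U$, which is (19). $\square$

### D. The effect of dimension

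**Lemma 4.4.** Let $\Gamma$ be the sum of $\gamma_k$ over a set of slots. Let $e_j$ be the $j$-th elementary symmetric polynomial in the numbers $c^2/(8n_k)$ for those slots. If $\psi(s)=\sum_j\psi_js^j$ is entire and all $\psi_j\ge0$, then the kernel

$$\psi(\Gamma)-\sum_{j\ge0}(2j)!\,\psi_{2j}\,e_j \tag{20}$$

is PSD.

*Proof:* The kernel $\gamma_k^2/2-c^2/(8n_k)$ is PSD. Indeed, it is $1/32$ times the Gram kernel of the matrices $x_kx_k^{\mathsf T}-(2c/n_k)I$.

Expand $\psi(\Gamma)$ into monomials in the $\gamma_k$. Every term is PSD. For each set $\mathcal K$ of $j$ slots, one of the terms is $(2j)!\,\psi_{2j}\prod_{k\in\mathcal K}(\gamma_k^2/2)$. It exceeds $(2j)!\,\psi_{2j}\prod_{k\in\mathcal K}c^2/(8n_k)$ by a PSD kernel. Sum over $\mathcal K$. $\square$

The four steps can now be combined. Suppose $K\ge2$ and $\kappa(a):=\epsilon(a)/g(a)\le K$ for $a\le2d$. Take $m$ from Lemma 4.2 and the kernels $W_a$ from Section IV-A. Suppose $\max(d,4m)\le L\le2d$, and choose $T\ge L$ so that the last $L$ slots have $\sum1/n_k\ge\Lambda(d)/2$.

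Fix $\theta\in(0,1]$ with $e^{\theta c/2}\le4/3$. For $\psi(s)=e^{\theta s}$, the constant in (20) is $\prod_k(1+\theta^2c^2/(8n_k))\ge e^{\Lambda(d)/C}$. Multiply (20) by $W_L$ and average. Then split according to $J$ and use $e^{\theta s}\le1+e^s$:

$$e^{\Lambda(d)/C}U_L\le\mathbb E_{\mu_L}\big[W_Le^{\theta\Gamma_L}\big]\le\sum_{t=0}^L(2/3)^t(U_{L-t}+V_{L-t})\le C\sum_{t=0}^L(2/3)^tV_{L-t}.$$

The last step uses (19) and $V_a^+\le e^{h_0}V_a$.

Set $u(0)=\kappa(0)=1$. By (16), $V_a\le2^{m+1}\kappa(a)u(a)$ for $0\le a\le L$. Also $u(L-t)\le(1+t)^32^{t/2}u(L)$, and $\frac23\sqrt2<0.95$. Lemma 4.2 therefore yields

$$\sum_{t=0}^L0.95^{\,t}\,\kappa(L-t)\ge K^{-C_3}e^{\Lambda(d)/C}. \tag{21}$$

Choose $\ell\le C\ln K$ with $K\sum_{t>\ell}0.95^t\le\frac12K^{-C_3}$.

If $d\ge\max(\ell,4m)$, take $L=d+\ell$. By (21), some $a\in[d,d+\ell]$ has $\kappa(a)\ge K^{-C_3}e^{\Lambda(d)/C}/40$. For this $a$ we have $\epsilon(d)\ge\epsilon(a)$ and $g(a)\ge K^{-C}g(d)$.

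Otherwise $\Lambda(d)\le d\le C\ln K$. Revealing all the other bits to the decoder gives $\epsilon(d)\ge Q(\sqrt{2cd})\ge K^{-C}$, while $g(d)\le1$.

In both cases the following bound holds.

**Theorem 4.1.** Let $K\ge2$ and $d\ge1$. If a code on the schedule $(n_k)$ has $\epsilon(a)\le Kg(a)$ for all $a\le2d$, then

$$\epsilon(d)\ge K^{-C}g(d)\,e^{\Lambda(d)/C}.$$

In particular, $\Lambda(d)\le C\ln K$.

## V. Interpretations and extensions

### A. Which schedules suffice

**Corollary 5.1.** Fix any rate $0<R<C_\infty$ in the model (1).

1. The semi-orthogonal code has $\epsilon(d)=\Theta(g(d))$. No code, whatever its schedule, has $\epsilon(d)=o(g(d))$.
2. A schedule supports $\epsilon(d)=O(g(d))$ if and only if $\sum_k1/n_k<\infty$.
3. There are constants $0<s_0\le s_1<\infty$, depending only on $c$, such that (3) is attainable if $\liminf n_k/k>s_1$ and is unattainable if $\limsup n_k/k<s_0$.
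4. With $n_k=n$ for all $k$, the best exponent that one code can guarantee at all delays is $E-\Theta(1/n)$ as $n\to\infty$.

*Proof:* All attainability statements follow from Theorem 3.1. For part 3, note that $\Lambda(d)\le s^{-1}\ln d+O(1)$ if $n_k\ge sk$ for large $k$.

For the converses in parts 1 and 2, apply Theorem 4.1 with a fixed $K$, noting that $\Lambda(d)$ increases to $\sum_k1/n_k$.

Under (3), take $K=2+K'(2d)^\beta$. Then $\sum_{k\le d}1/n_k\le C\ln d+O(1)$, with $C$ independent of $K'$. This proves part 3.

If a code guarantees the exponent $E-\delta$ with $\delta\ge0$, we may take $\ln K=2\delta d+O(\ln d)$. Since $\Lambda(d)=d/n$, this forces $\delta\ge1/(Cn)$. $\square$

For example, about $k\ln^2k$ sub-slots match $2^k$ sub-slots within a constant factor at every delay. No signaling scheme with $O(k\ln k)$ dimensions can do so.

### B. The exact slope at low rates

Let $\rho>1$. In this subsection, $O(\cdot)$ terms may also depend on the schedule and on $K'$.

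*Slopes above $c^2/4$.* Suppose $n_k\ge sk$ for large $k$, with $s>c^2/4$. Give each node independent equiprobable coordinates $\pm\sqrt{2c/n_k}$. Then $\mathbb Ee^{t\gamma_k}\le\exp(t^2c^2/(8n_k))$ for all $t$.

Choose $q\in(1,2)$ with $q^3c^2\le4s$. Apply Lemma 2.1 with $\omega_k=e^{q\gamma_k}$ and $\pi_k=\exp(q^3c^2/(8n_k))$. Since $e^\Gamma(1+\Gamma_+)^{1/2}=O(1+e^{q\Gamma})$, the bound (11) gives, uniformly in $i$,

$$\tilde\epsilon_i(d)=O\big(d^{-1/2+q^3c^2/(8s)}e^{-dE}\big)=O(e^{-dE}).$$

Summing in (15) proves (3).

*Slopes below $c^2/4$.* Suppose (3) holds and $\limsup n_k/k<c^2/4$. After padding, the code has equal energies and $n_k=\lceil sk\rceil$ for large $k$, with some $s<c^2/4$. By Lemmas 4.1 and 4.2, one fixed $m$ gives, for all large $T$,

$$1/U_T=O(\sqrt T),\qquad \max_{a\le T}V_a=O(1). \tag{22}$$

Section IV-D used a small $\theta$, which loses the exact constant. We now use a function that resembles $e^v$ near the origin but grows subexponentially. Put

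$$p=\lceil\ln^3T\rceil,\qquad t_0=\lceil\ln^4T\rceil,\qquad a_0=T-t_0,\qquad \psi(v)=\big(\cosh\sqrt{v/p}\big)^{2p}.$$

The function $\psi$ is entire with nonnegative coefficients, and $0\le\psi(v)\le1$ for $v\le0$. On $v\ge0$, the function $\ln\psi$ is increasing, concave, zero at the origin, and at most $\min(v,2\sqrt{pv})$. Consequently

$$0\le\psi(v+v')\le(1+e^v)\,e^{2\sqrt{pv'}}\qquad(v\in\mathbb R,\ v'\ge0). \tag{23}$$

The coefficients of $\psi$ dominate those of $(1+v/(2p))^{2p}$. Hence $\psi_j\ge1/(2\cdot j!)$ for $j\le\sqrt{2p}$.

Apply Lemma 4.4 to the slots $t_0<k\le T$, whose correlation is $\Gamma_{a_0}$. We have $\sum_jje_j\le e_1\sum_je_j$ and $e_1=O(\ln T)$. So, for large $T$, the terms with $2j\le\sqrt{2p}$ carry at least half of $\sum_je_j$. It follows that

$$\mathbb E_{\mu_T}\big[W_T\,\psi(\Gamma_{a_0})\big]\ge\frac{U_T}4\prod_{t_0<k\le T}\Big(1+\frac{c^2}{8n_k}\Big)\ge T^{\,c^2/(8s)-1/2-o(1)}. \tag{24}$$

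For an upper bound, apply Lemma 4.3 to the code truncated to its first $t_0$ slots. As its kernel of age $a$, use $W_{a_0+a}\,\psi(\Gamma_{a_0})$ averaged over independent continuations of the two strings. These kernels are nonnegative, PSD, and decreasing in $a$. The correlation of the truncated code at age $a$ is $\Gamma_{a_0+a}-\Gamma_{a_0}$, which is at most $ct_0/2$.

For $a\ge1$, use $\psi(v)\le1+e^v$. The term $V_a^+$ of the truncated code is then at most

$$ct_0/2+h_0+e^{h_0}V_{a_0+a}=O(t_0).$$

For $a=0$, split according to $J$ and use (22) and (23). That term is at most

$$h_0\sum_{t=0}^{a_0}2^{-t}e^{\sqrt{2pct}}\,(1+V_{a_0-t})=e^{O(p)}.$$

With $L=t_0$, the left side of (24) is the first term on the left of (19). It is therefore at most

$$O(t_0)+(2/3)^{t_0}e^{O(p)}=O(\ln^4T).$$

This contradicts (24), because $c^2/(8s)>1/2$.

**Theorem 5.1.** Let $0<R<C_\infty/4$ in the model (1). The guarantee (3) is attainable if $\liminf n_k/k>(E_b/2N_0)^2$. It is unattainable if $\limsup n_k/k<(E_b/2N_0)^2$.

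With the usual count of $2W\tau$ dimensions per slot, the threshold bandwidth at time $t$ is $W(t)=\frac18(P/N_0)^2\,t$, where $P=E_bR$ is the power. At fixed power, it is the same for all rates below $C_\infty/4$.

## VI. Conclusions and open problems

Among anytime codes with a per-slot energy limit and no feedback, the semi-orthogonal code has the best possible order of error probability at every rate below capacity. Its exponential bandwidth growth is unnecessary. Summability of $1/n_k$ is exactly what is needed to retain that order, and linear growth is the threshold for the guarantee proved in [1].

Three questions remain.

- For $R\ge C_\infty/4$, the threshold slope is only bounded between two positive constants.
- The codes obtained from Lemma 2.1 are deterministic but not explicit.
- Theorem 4.1 assumes reliability over a range of delays. It does not settle whether a code tuned to a single delay can beat $g$ by an unbounded factor.
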